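# The Price of Token-Level Importance Correction: Tight Refresh Complexity for Group Relative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) makes several updates between refreshes of its sampling policy and corrects the mismatch one token at a time. Pang, Luo and Jin proposed a full-trajectory correction, TIC-GRPO, and compared the convergence of the two through upper bounds. With large batches, both bounds give $O(\epsilon^{-2})$ refreshes to reach a normalized gradient of size $\epsilon$. We determine how far the token-level bound can be improved. Under the same assumptions, the optimal number of refreshes for methods that query mean token-level updates is

$$\Theta\!\left(\min\left\{(\log|\mathcal V|)^{1/4}\epsilon^{-3/2},\ \epsilon^{-5/3}\right\}\right).$$

Here $\mathcal V$ is the vocabulary, and the output may not lose a constant amount of reward. The upper bound holds for every response horizon $T$, and the lower bound matches it for $\log^2(1/\epsilon)\lesssim T\le\epsilon^{-2/3}$. The lower bound allows any optimizer, any clipping rule and any number of inner updates. It also covers prefix ratios. The TIC-GRPO direction needs only $O(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ refreshes, so trajectory correction has a polynomial advantage over this whole class.

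## 1 Introduction

PPO and GRPO [1, 2] draw responses from an old policy and weight each token's score by that token's likelihood ratio. Away from the old policy this direction is biased, so the old policy must be refreshed. Pang, Luo and Jin [3] replace the token ratios by one capped trajectory ratio. They compare the resulting method, TIC-GRPO, with a capped token-level method, GRPO$_2$.

Their two stationarity guarantees differ only in a sampling term, and they point out that a gap between guarantees is not a performance lower bound. As the batch grows, the sampling term vanishes. Both guarantees then give a squared gradient of order $T/N$ after $N$ refreshes, however many inner updates are made. This leaves two questions. What is the best rate available from token-level directions? Can trajectory correction beat it?

We answer both by studying the bias of the token-level direction. To first order, the bias is given by a matrix of correlations between the scores of different tokens. This matrix is bounded and Lipschitz in the Frobenius and nuclear norms, with no dependence on the number of parameters. It can therefore be learned during optimization. Each refresh may reveal only one new direction of it, however, and this gives the lower bound.

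**Contributions.** The table lists the normalized squared gradient attainable with $N$ refreshes and large batches. We write $h=2\log|\mathcal V|$.

| Update directions | Squared gradient | Reference |
|---|---|---|
| GRPO$_2$ or TIC-GRPO | $O(N^{-1})$ | [3] |
| GRPO$_2$ with a secant correction | $O(\min\{h^{1/3}N^{-4/3},N^{-6/5}\})$ | Theorem 5.1 |
| Token or prefix ratios, any optimizer | $\Omega(\min\{h^{1/3}N^{-4/3},N^{-6/5},T^{-1/2}N^{-1}\})$ | Theorem 5.2 |
| TIC-GRPO with adaptive refreshes | $O(N^{-2}\log N)$ | Proposition 5.3 |

The middle two rows are the main results. They match up to constants when $hT^{3/2}\le N\le e^{c_0\sqrt T}$, for an absolute constant $c_0>0$. The last row follows from a short trust-region argument and is included for comparison.

**Related work.** Bounds on the error of the token-level surrogate go back to Kakade and Langford [4], and Tang, Valko and Munos [5] study its higher-order corrections. Prefix ratios were recently proposed as a compromise between token and trajectory ratios [6, 7]. They are unbiased with current-policy advantages. Our lower bound applies when they are used with outcome rewards, as in critic-free training. Recent policy-gradient bounds [8, 9] count sampled trajectories, whereas ours persists without sampling noise. Deployment counts are also studied in performative prediction [10]. We know of no earlier lower bound on refreshes that holds for every optimizer using token-level ratios.

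Our algorithm follows Lange's idea of learning the curvature missing from an EM surrogate by secant updates [11]. It uses a block form of Powell's symmetric update [12]. The closest complexity results are the quasi-Newton bounds of Jiang, Mokhtari and Patitucci [13] and Marumo [14], and the dimension-dependent $\epsilon^{-3/2}$ bound of Mokhtari and Patitucci [15], which uses finite-difference probes and reuses certified curvature. Those results concern objectives with a Lipschitz Hessian. Our objective need not be twice differentiable.

The lower bound uses the zero-chain and rotation method of Carmon, Duchi, Hinder and Sidford [16], a query model in the style of Kearns [17], and noisy bisection [18]. The new step is a bounded-reward policy in which every link of the chain is an interaction between distant tokens.

## 2 Preliminaries and the refresh model

### 2.1 Reinforcement learning setup

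A prompt $c$ is drawn from a fixed law. A policy with parameter $\theta\in\mathbb R^l$ generates at most $T$ tokens from $\mathcal V$, where $|\mathcal V|\ge2$. The prefix after $t$ tokens is $s_t$. Positions after termination have probability one and score zero. The objective is $J(\theta)=\mathbb E_\theta[r(s_T)]$. We use the assumptions of [3] throughout.

**Assumption 2.1 (Lipschitz score).** Each token score $\nabla\log\mathbb P_\theta(s_t\mid s_{t-1})$ is $L$-Lipschitz in $\theta$.

**Assumption 2.2 (Bounded rewards and common support).** We have $|r|\le R$, and all policies have the same support.

We divide rewards by $R$ and use the parameter $x=\sqrt{LT}\,(\theta-\theta_{\rm init})$. The initial point is then $0$, we have $|r|\le1$, and the token scores $g_t^x$ are $1/T$-Lipschitz. Multiplying a squared gradient by $R^2LT$ restores the original units. We write $G_t^x=\sum_{j\le t}g_j^x$.

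### 2.2 Review of the capped updates

Let $x'$ be the old parameter and $x$ the current one. Put

$$\rho_t=\frac{\mathbb P_x(s_t\mid s_{t-1})}{\mathbb P_{x'}(s_t\mid s_{t-1})},\qquad \rho_{0:T}=\prod_t\rho_t,\qquad \mu=\mathbb E_{x'}[r\mid c].$$

Fix a cap $c_+>1$. An update in [3] uses $B$ fresh prompts and $|G|\ge2$ fresh old-policy responses per prompt. Up to a known positive factor, the means of the GRPO$_2$ and TIC-GRPO updates are [3, Appendix C.2]

$$V_2(x;x')=\mathbb E_{x'}\Big[(r-\mu)\sum_t\min\{\rho_t,c_+\}g_t^x\Big],\qquad V_{\rm TIC}(x;x')=\mathbb E_{x'}\big[(r-\mu)\min\{\rho_{0:T},c_+\}G_T^x\big].$$

### 2.3 Query structure

A *refresh* installs an old parameter, and the first installation counts as one. A *query* names any previously installed $x'$, any $x$, and a weight rule $\phi$. Its exact reply is

$$V_\phi(x;x')=\mathbb E_{x'}\Big[\sum_t\phi_t\,g_t^x\Big],$$

together with the scalar $\mathbb E_{x'}[\sum_t\phi_t]$. The expectation is over a prompt and a group of independent responses. The sum runs over the tokens of the first response.

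The rule is *partial* if $\phi_t$ depends only on:

- the position $t$ and the rewards and lengths in the group;
- the probabilities that $x$ and $x'$ assign to the response's tokens at positions $j\le t+T/2$.

Partial rules include GRPO and GRPO$_2$, with any clipping and any normalization by the group's lengths or reward deviation. They also include prefix ratios and ratios over segments of length at most $T/2$. The scalar replies supply $J(x')$, surrogate values and clipping fractions. The TIC-GRPO rule is not partial.

A reply is *$\tau$-accurate* if it is within $\tau$ of the exact reply at some pair of parameters, each within $\tau$ of the requested one. This models finite batches and finite parameter precision.

A *method* chooses refreshes, queries and an output adaptively, with unlimited memory and computation. It learns about the policy and reward only through replies. Its number of queries has a finite bound $Q$, which may be arbitrarily large but does not depend on $l$. Momentum, Adam and line searches are all allowed.

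An *$\epsilon$-solution* is a point satisfying

$$\|\nabla J(x)\|\le\epsilon,\qquad J(x)\ge J(0)-1/20.$$

The second condition prevents a method from succeeding by moving to a flat region of low reward. Both of our algorithms achieve $J(x)\ge J(0)$.

## 3 Secant-corrected GRPO

**Cross-token curvature.** Define the symmetric matrix

$$H(x)=\mathbb E_x\Big[r\sum_{j\ne t}g_j^x(g_t^x)^\top\Big].$$

Section 4 shows that $\nabla J(x)\approx V_2(x;x')+H(x')(x-x')$. The algorithm keeps an anchor $\bar x$, initially $0$, and a symmetric estimate $\widehat H$ of $H(\bar x)$. Its parameters are $\epsilon$ and an integer $k$. Put $\delta=1/k$, and write $\widetilde V$ for a reply to a GRPO$_2$ query.

**Probes.** For a unit vector $u$, one refresh at $\bar x+\delta u$ gives

$$p(u)=\frac{\widetilde V(\bar x;\bar x+\delta u)-\widetilde V(\bar x;\bar x)}{\delta}-\widehat Hu.$$

This estimates $(H(\bar x)-\widehat H)u$.

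**The update.** Rounds are grouped into epochs of $k$ rounds. Each epoch starts with $\widehat H=0$. A round has the following steps.

1. *Ascent.* Refresh at $\bar x$ and set $x=\bar x$. While $\|x-\bar x\|<\delta$, compute $v=\widetilde V(x;\bar x)+\widehat H(x-\bar x)$. Stop early if $\|v\|\le\epsilon/2$, and otherwise add $\delta^2v/\|v\|$ to $x$.
2. *Test.* Let $u$ be the direction of $x-\bar x$, or any unit vector if $x=\bar x$. Accept the round if $\|p(u)\|\le\epsilon/(16\delta)$. On acceptance, return $x$ if the ascent stopped early, and otherwise set $\bar x=x$.
3. *Repair.* On rejection, keep $\bar x$. Extend $u$ to an orthonormal basis $(u_i)$ of $\operatorname{span}\{u,p(u)\}$. With $\Pi=\sum_iu_iu_i^\top$ and $Y=\sum_ip(u_i)u_i^\top$, set
$$\widehat H\leftarrow\widehat H+Y+Y^\top-\tfrac12(\Pi Y+Y^\top\Pi).$$

A round uses at most three refreshes.

## 4 Bias analysis and martingale structure

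### 4.1 Upper bounds for the cross-token curvature

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

**Proposition 4.1 (Cross-token curvature, informal).** *The map $H$ is bounded and Lipschitz, with constants $O(1)$ in Frobenius norm and $O(\sqrt h)$ in nuclear norm. For $\|x-x'\|\le1$,*

$$\nabla J(x)=V_2(x;x')+H(x')(x-x')+O(\|x-x'\|^2).$$

Proposition A.3 in Appendix A gives explicit constants and the proof. The main observation is that $\sum_t\langle MG_{t-1}^x,g_t^x\rangle$ is a martingale for every fixed matrix $M$.

These norms determine the rate. Within an epoch, only a small fraction of the $k$ rounds can uncover a curvature error much larger than $\sqrt{\min\{h,k\}}/k$. The other rounds have gradient error of order $\sqrt{\min\{h,k\}}/k^2$, and we choose $k$ to make this smaller than $\epsilon$. Each such round gains $\Omega(\epsilon/k)$ in reward, so $O(k/\epsilon)$ rounds suffice.

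### 4.2 Tightness of the curvature scaling

The hard instance is a chain of coordinates, each of which must move by about $1/k$. Early tokens measure one coordinate and late tokens measure its predecessor. The reward depends on the product of the measurements. A partial rule detects the benefit of moving a coordinate only after its predecessor has moved in an *installed* policy. Each link therefore costs a refresh.

Measuring a uniformly random link would dilute the gradient by the length of the chain. We add a clock coordinate that follows the front of the chain. The response first estimates the clock and then measures links among the $O(k)$ nearest ones. A token of $b\le k$ bits measures $b$ links at once, which multiplies the gradient by $\sqrt b$. The gradient then has order $\sqrt{\min\{h,k\}}/k^2$, as in the upper bound.

## 5 Convergence guarantees and lower bounds

### 5.1 Partial correction

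**Theorem 5.1 (Token-level upper bound, informal).** *For every horizon and dimension, secant-corrected GRPO finds an $\epsilon$-solution with*

$$O\big(\min\{h^{1/4}\epsilon^{-3/2},\ \epsilon^{-5/3}\}\big)$$

*refreshes. The constant depends only on $c_+$.*

Theorem B.1 in Appendix B gives the parameter choices. It also shows that polynomial batch sizes suffice under the sampling protocol of [3].

**Theorem 5.2 (Lower bound for partial correction, informal).** *Let $\log^2N\lesssim T\le N^2$. For every method with partial rules and $N$ refreshes, there is an instance on which the output either loses more than $R/20$ in reward or satisfies, in the original units,*

$$\|\nabla J(\hat\theta)\|^2=\Omega\Big(R^2LT\min\{h^{1/3}N^{-4/3},\ N^{-6/5},\ T^{-1/2}N^{-1}\}\Big).$$

Theorem C.1 in Appendix C gives the deterministic and randomized statements. The third term can be dropped when $N\ge\min\{hT^{3/2},T^{5/2}\}$. In terms of $\epsilon$, the two theorems match for every vocabulary when $\log^2(1/\epsilon)\lesssim T\le\epsilon^{-2/3}$. For a fixed vocabulary they match up to $T=1/\epsilon$. In that range, the optimal token-level replacement for the term $R^2LT/N$ of [3] is $R^2LT/N^{4/3}$.

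### 5.2 Trajectory correction

**Proposition 5.3 (Trajectory-level upper bound, informal).** *Ascent along $V_{\rm TIC}$, with a refresh whenever the iterate leaves a trust region, finds an $\epsilon$-solution with $O(\epsilon^{-1}\sqrt{\log(2/\epsilon)})$ refreshes.*

Proposition B.2 gives the proof. In the range of Theorem 5.2, the worst-case squared gradient of every partial method exceeds this method's by a factor $\Omega(\min\{N^{2/3},N/\sqrt T\}/\log N)$, even for binary tokens.

The lower bound concerns mean updates. It constrains any guarantee of an $\epsilon$-solution that uses only an update's mean and an upper bound on its variance. It does not cover methods that inspect whole sampled responses, since those can form the trajectory ratio themselves. Its proof uses the reward condition in the definition of a solution.

## 6 Conclusion

Token-level correction omits the interactions between tokens. Learning them through refreshes gives complexity $\Theta(\epsilon^{-3/2})$ for a fixed vocabulary and $\Theta(\epsilon^{-5/3})$ uniformly over vocabularies. A full-trajectory ratio supplies them directly and needs $\widetilde O(\epsilon^{-1})$ refreshes. The exact token-level rate outside the stated horizon range remains open. We have not optimized constants or batch sizes, and we make no empirical claims.

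## Appendix A. Score moments and cross-token geometry

**Lemma A.1 ([3, Lemmas B.1 and B.3], in normalized units).** *Under $\mathbb P_x$ and given $s_{t-1}$, the score $g_t^x$ has mean zero. Its second-moment matrix has operator norm at most $1/T$ and trace at most $h/T$. Hence $\mathbb E_x[G_t^x(G_t^x)^\top]$ has operator norm at most $1$ and trace at most $h$. Moreover, $\|\nabla J\|\le1$ and $\nabla J$ is $2$-Lipschitz.*

In this appendix, $\Delta=x-x'$ and $d=\|\Delta\|$.

**Lemma A.2 (Tails and change of measure).** *For every vector $v$,*

$$\mathbb E_x[e^{\langle v,g_t^x\rangle}\mid s_{t-1}]\le e^{\|v\|^2/(2T)},\quad \mathbb E_x[\langle v,g_t^x\rangle^4\mid s_{t-1}]\le\frac{16\|v\|^4}{T^2},\quad \log\rho_t\le\langle\Delta,g_t^x\rangle+\frac{d^2}{2T}.\tag{1}$$

*If a law $\mathbb Q$ uses $x'$ at a fixed set of positions and $x$ at the others, then*

$$|\mathbb E_xf-\mathbb E_{\mathbb Q}f|\le\frac d2\big(\|f\|_{L^2(\mathbb P_x)}+\|f\|_{L^2(\mathbb Q)}\big).\tag{2}$$

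*Proof.* Lipschitz scores give

$$\log\mathbb P_{x+v}(s_t\mid s_{t-1})\ge\log\mathbb P_x(s_t\mid s_{t-1})+\langle v,g_t^x\rangle-\|v\|^2/(2T).$$

Exponentiating and summing over tokens proves the first bound in (1). Integrating the resulting sub-Gaussian tail proves the second. Taking $v=-\Delta$ proves the third.

For (2), move the parameter at the chosen positions linearly from $x$ to $x'$. The score of this path is a sum of martingale differences with second moment at most $d^2$. The square root of the density therefore moves at speed at most $d/2$ in $L^2$. Factor the difference of densities as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and apply Cauchy–Schwarz. ∎

**Proposition A.3 (Cross-token curvature).** *For $d\le1$:*

*(a) $\|H(x)\|_F\le2$ and $\|H(x)\|_*\le2\sqrt h$.*

*(b) $\|H(x)-H(x')\|_F\le11d$ and $\|H(x)-H(x')\|_*\le11\sqrt h\,d$.*

*(c) $\|\nabla J(x)-V_2(x;x')-H(x')\Delta\|\le(17+4/\log c_+)\,d^2$.*

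*Proof.* Fix a symmetric matrix $M$ and put $\nu=\min\{\|M\|_F,\sqrt h\|M\|_{\rm op}\}$. Since $h\ge1$, we have $\|M\|_{\rm op}\le\nu$. Lemma A.1 gives $\mathbb E_x\|MG_t^x\|^2\le\nu^2$ and $\mathbb E_x\|Mg_t^x\|^2\le\nu^2/T$. Define

$$Z^x=\langle G_T^x,MG_T^x\rangle-\sum_t\langle g_t^x,Mg_t^x\rangle=2\sum_t\langle MG_{t-1}^x,g_t^x\rangle.$$

Then $\operatorname{tr}(MH(x))=\mathbb E_x[rZ^x]$.

(a) The last sum has martingale-difference terms, so

$$\mathbb E_x(Z^x)^2\le\frac4T\sum_t\mathbb E_x\|MG_{t-1}^x\|^2\le4\nu^2.$$

Both claims follow by duality of matrix norms.

(b) Put $e_t=g_t^{x'}-g_t^x$ and $e=\sum_te_t$. Pointwise, $\|e_t\|\le d/T$ and $\|e\|\le d$. Thus

$$Z^{x'}-Z^x=2\langle e,MG_T^x\rangle+\langle e,Me\rangle-\sum_t\big(2\langle e_t,Mg_t^x\rangle+\langle e_t,Me_t\rangle\big)$$

has $L^2(\mathbb P_x)$ norm at most $6d\nu$. In particular, $Z^{x'}$ has norm at most $8\nu$ under $\mathbb P_x$, and at most $2\nu$ under $\mathbb P_{x'}$. By (2), changing the law in the expectation of $rZ^{x'}$ costs at most $5d\nu$. Hence $|\operatorname{tr}(M(H(x)-H(x')))|\le11d\nu$, and duality applies again.

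(c) Put $x_\alpha=x'+\alpha\Delta$. Let $\mathbb Q_{t,\alpha}$ use $x_\alpha$ at position $t$ and $x'$ elsewhere. Without the cap, the baseline in $V_2$ contributes zero and the direction is $V_\infty=\sum_t\mathbb E_{\mathbb Q_{t,1}}[rg_t^x]$.

The difference $\mathbb E_{x_\alpha}[rG_T^x]-\sum_t\mathbb E_{\mathbb Q_{t,\alpha}}[rg_t^x]$ vanishes at $\alpha=0$. Differentiating the finite sums for each prompt gives

$$\nabla J(x)-V_\infty=\int_0^1\Big(\mathbb E_{x_\alpha}\big[rG_T^x\langle G_T^{x_\alpha},\Delta\rangle\big]-\sum_t\mathbb E_{\mathbb Q_{t,\alpha}}\big[rg_t^x\langle g_t^{x_\alpha},\Delta\rangle\big]\Big)\,\mathrm d\alpha.$$

Replacing the scores at $x$ by those at $x_\alpha$ changes the integrand by at most $d^2+d^2/\sqrt T\le2d^2$.

Next replace each $\mathbb Q_{t,\alpha}$ by $\mathbb P_{x_\alpha}$. Both laws use $x_\alpha$ at position $t$. For a unit vector $u$, (1) therefore bounds the $L^2$ norm of $r\langle u,g_t^{x_\alpha}\rangle\langle g_t^{x_\alpha},\Delta\rangle$ by $4d/T$ under both. By (2), the $T$ replacements cost at most $4d^2$.

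The integrand is now $H(x_\alpha)\Delta$, which is within $11d^2$ of $H(x')\Delta$ by (b). These errors sum to $17d^2$.

Finally, we have

$$(1-c_+/\rho_t)_+\le(\log\rho_t-\log c_+)_+\le\frac{(\log\rho_t)_+^2}{4\log c_+}.$$

By (1), the $L^4(\mathbb Q_{t,1})$ norm of $(\log\rho_t)_+$ is at most $5d/(2\sqrt T)$. Cauchy–Schwarz gives

$$|\langle u,V_2-V_\infty\rangle|\le2\sum_t\mathbb E_{\mathbb Q_{t,1}}\big[(1-c_+/\rho_t)_+|\langle u,g_t^x\rangle|\big]\le\frac{4d^2}{\log c_+}.\qquad∎$$

## Appendix B. Secant updates and block convergence

**Theorem B.1 (Token-level upper bound).** *There is a constant $C_\star$, depending only on $c_+$, with the following property. For $0<\epsilon\le1$, let $k\ge4$ be the least integer satisfying*

$$C_\star\sqrt{\min\{h,k\}}/k^2\le\epsilon.$$

*Given $k^{-2}$-accurate replies, the algorithm of Section 3 returns $x$ with $\|\nabla J(x)\|\le\epsilon$ and $J(x)\ge J(0)$. It uses $O(k^2/\epsilon^2)$ queries and at most*

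$$99k/\epsilon=O\big(\min\{h^{1/4}\epsilon^{-3/2},\epsilon^{-5/3}\}\big)$$

*refreshes. With sampled updates, the same holds with probability at least $1-\eta$ for batch sizes $B,|G|$ polynomial in $T,h,1/\epsilon,1/\eta$.*

*Proof.* By Lemma A.1 and Proposition A.3, there is $C_0=C_0(c_+)$ such that, whenever $\|x-x'\|\le\delta$ and $\bar x\in\{x,x'\}$,

$$\|\widetilde V(x;x')-\nabla J(x)+H(\bar x)(x-x')\|\le C_0\delta^2.\tag{3}$$

This includes the reply error, since perturbing $x$ and $x'$ by $\delta^2$ changes $\nabla J(x)-H(x')(x-x')$ by $O(\delta^2)$. Set

$$C_1=\max\{22,12C_0\},\qquad C_2=2+C_1,\qquad C_\star=100C_2.$$

Write $E=H(\bar x)-\widehat H$ and $\sigma=\epsilon/(32\delta)$. Since $\epsilon\ge C_\star\delta^2$, (3) gives

$$\|p(u)-Eu\|\le2C_0\delta\le\sigma.\tag{4}$$

**Evolution of the residual.** An accepted round moves the anchor by at most $2\delta$ and replaces $E$ by a matrix $E+W$.

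In a rejected round, (4) gives $\|Y-E\Pi\|_*\le4C_0\delta$. With $Y=E\Pi$, the repair would replace $E$ by $\Pi^\perp E\Pi^\perp$, where $\Pi^\perp=I-\Pi$. The actual residual is thus $\Pi^\perp E\Pi^\perp+W$ with $\|W\|_*\le12C_0\delta$.

Using Proposition A.3(b) for accepted rounds, we have in both cases

$$\|W\|_F\le C_1\delta,\qquad\|W\|_*\le C_1\sqrt h\,\delta.\tag{5}$$

An epoch starts with $\|E\|_F\le2$ and $\|E\|_*\le2\sqrt h$, and it lasts $1/\delta$ rounds. Hence $\|E\|_F\le C_2$ throughout.

**Rejected rounds.** Since $\Pi p(u)=p(u)$, rejection and (4) imply $\|\Pi E\Pi\|_{\rm op}\ge\|\Pi Eu\|\ge\sigma$. The block-diagonal matrix $\Pi E\Pi+\Pi^\perp E\Pi^\perp$ is the average of $E$ and its conjugate by the orthogonal matrix $\Pi-\Pi^\perp$. Its nuclear and Frobenius norms are therefore at most those of $E$. Consequently,

$$\|\Pi^\perp E\Pi^\perp\|_*\le\|E\|_*-\sigma,\qquad\|\Pi^\perp E\Pi^\perp\|_F^2\le\|E\|_F^2-\sigma^2.$$

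Let an epoch contain $n_r$ rejections. Summing these decreases and the increases allowed by (5) gives

$$n_r\sigma\le C_2\sqrt h,\qquad n_r\sigma^2\le4+2C_1C_2+C_1^2\le3C_2^2.$$

Now $\sigma\ge100C_2\sqrt{\min\{h,k\}}/(32k)$. The first inequality gives $n_r\le k/2$ if $h\le k$, and the second does so if $h>k$.

**Accepted rounds.** Define

$$\Phi(x)=J(x)-\tfrac12\langle x-\bar x,E(x-\bar x)\rangle.$$

Its gradient is $(2+C_2)$-Lipschitz, and (3) gives $\|v-\nabla\Phi(x)\|\le C_0\delta^2$. In any round, each ascent step raises $\Phi$ by at least

$$\delta^2(\epsilon/2-C_0\delta^2)-(2+C_2)\delta^4/2\ge\delta^2\epsilon/4.$$

Since $\Phi$ varies by $O(\delta)$ within distance $2\delta$ of $\bar x$, the ascent ends after $O(k/\epsilon)$ steps. Its displacement $\Delta=x-\bar x$ satisfies $\Phi(x)-\Phi(\bar x)\ge\epsilon\|\Delta\|/4$.

On acceptance, (4) gives $\|Eu\|\le3\sigma$, so $\|E\Delta\|\le\epsilon/4$. Therefore

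$$J(x)-J(\bar x)\ge\epsilon\|\Delta\|/8.$$

If the ascent stopped early, then $\|\nabla J(x)\|\le\epsilon/2+\epsilon/4+C_0\delta^2\le\epsilon$. Otherwise $J$ rises by at least $\epsilon\delta/8$, which can happen at most $16k/\epsilon$ times. At least half the rounds of every complete epoch are accepted. There are thus at most $32k/\epsilon+k\le33k/\epsilon$ rounds.

**Sampled updates.** In our units, the rescaled GRPO$_2$ update has mean $V_2$ and conditional variance at most $c_+T(1/B+16h/|G|)$ [3, Appendix C.2]. Chebyshev's inequality and a union bound over the queries prove the last claim. ∎

**Proposition B.2 (Trajectory-level upper bound).** *Let $0<\epsilon\le1$ and*

$$\delta=\min\Big\{\sqrt{\log c_+},\ \frac{\log c_+}{4\sqrt{\log(32/\epsilon)}}\Big\},\qquad\tau\le\min\{\delta/4,\epsilon/48\}.$$

*With $\tau$-accurate TIC-GRPO replies, $1+16/(\epsilon\delta)$ refreshes suffice to find $x$ with $\|\nabla J(x)\|\le\epsilon$ and $J(x)\ge J(0)$.*

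*Proof.* If $\|x-x'\|\le\delta$, then (1) and a Chernoff bound give

$$\mathbb P_x(\rho_{0:T}>c_+)\le\exp\big(-(\log c_+)^2/(8\delta^2)\big)\le(\epsilon/32)^2.$$

The uncapped trajectory direction equals $\nabla J(x)$. Cauchy–Schwarz in each direction therefore gives $\|V_{\rm TIC}-\nabla J(x)\|\le\epsilon/16$. So a reply requested within $\delta/2$ of the old parameter is within $\epsilon/16+3\tau\le\epsilon/8$ of the gradient.

Take steps of length $\epsilon/8$ along the reply, and stop when its norm is at most $\epsilon/2$. Refresh at the iterate whenever it is more than $\delta/2$ from the old parameter. By $2$-smoothness, each step gains at least $\epsilon/4$ times its length. The path has length at most $8/\epsilon$, which bounds the number of refreshes. ∎

## Appendix C. Hard-instance proof for the refresh bound

**Theorem C.1 (Lower bound for partial correction).** *There are absolute constants $c_1,C>0$ with the following property. Let $N\ge2$ and $C\log^2N\le T\le N^2$, and put*

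$$\epsilon=c_1\min\{h^{1/6}N^{-2/3},\ N^{-3/5},\ T^{-1/4}N^{-1/2}\}.$$

*Consider a method with partial rules, at most $N$ refreshes and at most $Q$ queries.*

*(a) If it is deterministic, there is an instance on which it fails to find an $\epsilon$-solution from exact replies.*

*(b) Suppose it is randomized and all parameters it names have norm at most $D$, where $D<\infty$ is arbitrary and independent of $l$. For every $\tau>0$, there are an instance and a $\tau$-accurate reply rule on which it fails with probability at least $0.9$.*

*The instances satisfy Assumptions 2.1–2.2, have two prompts, and have responses of length exactly $T$.*

### C.1 Parameters and measurements

Put $n=N+1$, $b_0=\lfloor\log_2|\mathcal V|\rfloor$ and

$$\kappa=\min\{b_0^{1/6}N^{1/3},N^{2/5},N^{1/2}T^{-1/4}\}\ge1.$$

For a small absolute constant $c_2\le1/16$, set

$$k=\lceil3\kappa\rceil,\quad b=\min\{b_0,k\},\quad\lambda=c_2\kappa/N,\quad\gamma=10^{-6},\quad\beta=\gamma\lambda k^2/\sqrt b.$$

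Since $3\kappa\le k\le4\kappa$ and $\kappa^3/N\le\sqrt b$, we have

$$\beta\le\gamma,\qquad\lambda k\le4c_2/\sqrt T,\qquad n\lambda/k\le1.\tag{6}$$

The parameter is $x=(z,x_1,\dots,x_n)$, where $z$ is the clock. We use the constants $x_i=1/k$ for $i\le0$ and $x_i=0$ for $i>n$.

A token consists of $b$ bits that are independent given the prefix. Unused vocabulary symbols lie outside the support. A bit with *signal* $v=v(x)$ equals $\xi\in\{\pm1\}$ with probability

$$\frac{e^{\xi v/\sqrt T}}{2\cosh(v/\sqrt T)}.$$

Bits not specified below have signal zero. A bit's score is $(\xi-\tanh(v/\sqrt T))\nabla v/\sqrt T$, whose Lipschitz constant is at most

$$2\operatorname{Lip}(\nabla v)/\sqrt T+\sup\|\nabla v\|^2/T.\tag{7}$$

Fix an odd $q\in[T/8,T/6]$. The majority of $q$ bits with signal $v$ has mean $m(v)$, where $m$ is odd and

$$m'(v)=\frac q{\sqrt T}\,2^{1-q}\binom{q-1}{(q-1)/2}\cosh^{-q-1}(v/\sqrt T).$$

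The central binomial probability here lies between $(2q)^{-1/2}$ and $q^{-1/2}$. Using $\cosh a\le e^{a^2/2}$, we obtain

$$0<m'\le1\ \text{ on }\mathbb R,\qquad m'\ge1/5\ \text{ on }[-1,1].\tag{8}$$

**Lemma C.2 (Reading the clock).** *There is a procedure that draws at most $T/6$ bits and returns an integer $I$. Each signal is either zero or $z$ minus a function of earlier bits. The law $w_I(z)$ of the result satisfies*

$$w_I(z)\le\frac1k,\qquad\sum_I|w_I'(z)|\le1,\qquad w_I(z)\ge\frac1{260k}\ \text{ if }|z|\le N\text{ and }|I-kz|\le2k.$$

*Proof.* Let $R_j=30(3/2)^j$, and let $j_*\ge0$ be least with $R_{j_*}\ge N$. Start at $\hat z=0$. For $j=j_*,\dots,1$, draw

$$q_j=\big\lceil4j\coth^2\big(R_j/(3\sqrt T)\big)\big\rceil$$

bits with signal $z-\hat z$. Move $\hat z$ by $R_j/3$ in the direction of their sum, breaking ties upward.

Suppose $|z-\hat z|\le R_j$ before this step. Afterward $|z-\hat z|\le R_{j-1}$, unless the distance exceeded $R_j/3$ and the direction was wrong. Hoeffding's inequality bounds the probability of this by $e^{-2j}$. For $|z|\le N$, the final error is thus at most $30$ with probability at least $1/2$.

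Now use fair bits to choose $I$ uniformly from $2^a\in[65k,130k)$ consecutive integers, including all those within $32k$ of $k\hat z$. This proves both bounds on $w_I$.

Since $\coth^2v\le1+v^{-2}$, the number of bits is at most

$$5j_*^2+\frac{36T}{900}\sum_{j\ge1}j(4/9)^j+a\le T/12+O(\log^2N)\le T/6.$$

The score of these bits with respect to $z$ has second moment at most $1$. Its expected absolute value bounds $\sum_I|w_I'|$. ∎

### C.2 The instance

The two prompts are equally likely.

**First prompt.** This prompt pushes each $kx_i$ toward $\{0,1\}$ and the clock toward the front of the chain. Define $f$ by $f(0)=0$ and $f'(y)=\min\{|y|,1-y\}$. Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. With $\zeta=kz$ and $y_i=kx_i$, set

$$F(\zeta,y)=\sum_{i=1}^nf(y_i)+\int_0^\zeta\Big(\sum_{i\in\mathbb Z}\chi(y_i)(1-|t-i|)_+-\frac12\Big)\mathrm dt.$$

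We have $f\le1/4$. The integrand equals $1/2$ for $t\le0$, equals $-1/2$ for $t\ge n+1$, and never exceeds $1/2$. Hence $F\le n/4+(n+1)/2\le n$. For $1\le i\le n$,

$$\partial_iF=f'(y_i)+\chi'(y_i)\int_0^\zeta(1-|t-i|)_+\mathrm dt.$$

The integral lies in $[0,1]$, and $f'>0$ wherever $\chi'>0$. Thus

$$|\partial_iF|\ge\operatorname{dist}(y_i,\{0,1\}).\tag{9}$$

The map $\nabla F$ is locally Lipschitz. Almost everywhere, its Jacobian is a bounded diagonal matrix plus at most four bounded entries. So $\nabla F$ is Lipschitz with an absolute constant.

Put $U_0(x)=(\lambda/k)F(kx)$ and $U=\Lambda(U_0)$. Here $\Lambda$ is a fixed smooth nondecreasing function that is the identity on $[-1,\infty)$ and constant on $(-\infty,-2]$. Each of the first $q$ tokens contains one bit with signal $U(x)$. The reward is the majority of these bits.

We check the score condition. By (6), $U_0\le1$, and $\nabla U_0$ has Lipschitz constant $\ell=O(\lambda k)$. A gradient step of size $1/\ell$ shows that $\|\nabla U_0\|^2\le2\ell(1-U_0)$, which is at most $6\ell$ wherever $U_0\ge-2$. The chain rule now bounds both $\|\nabla U\|^2$ and $\operatorname{Lip}(\nabla U)$ by $O(\ell)$. By (6) and (7), the scores are $1/T$-Lipschitz once $c_2$ is small enough.

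**Second prompt.** Run Lemma C.2 within the first $\lfloor T/6\rfloor$ tokens, using one bit per token. Call the next $q$ tokens the *early block* and the last $q$ tokens of the response the *late block*. Every late position exceeds every early position by more than $T/2$.

For $1\le j\le b$, bit $j$ has signal $x_{I+j}$ in each early token and signal $x_{I+j-1}$ in each late token. These $2q$ bits form *link* $I+j$. Let $\sigma_j$ and $\sigma_j'$ be their early and late majorities. With $\omega=b^{-1/2}$, the reward is

$$\beta\sin\Big(\omega\sum_{j=1}^b\sigma_j\sigma_j'\Big).$$

Within a token, the nonconstant signals use distinct coordinates. The Hessian of its log probability is therefore diagonal, with entries in $[-1/T,0]$. Both assumptions hold.

**The objective.** Put $p_i=m(x_{i-1})m(x_i)$ and

$$\Psi(v_1,\dots,v_b)=\operatorname{Im}\prod_{j=1}^b(\cos\omega+\mathrm i\,v_j\sin\omega).$$

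The majorities are independent given $I$, so

$$2J(x)=m(U(x))+\beta X(x),\qquad X(x)=\sum_Iw_I(z)\Psi(p_{I+1},\dots,p_{I+b}).\tag{10}$$

On $[-1,1]^b$, every factor in the product has modulus at most one. Thus $|X|\le1$ and $|\partial_j\Psi|\le\omega$. Since $\Psi(0)=0$, we also have $|\Psi(v)|\le\omega\sum_j|v_j|$.

### C.3 Every solution completes the chain

**Lemma C.3.** *If $x_n\le1/(2k)$ and $J(x)\ge J(0)-1/20$, then $\|\nabla J(x)\|>\gamma^2\lambda/2$.*

*Proof.* Suppose instead that $(2/\lambda)\|\nabla J(x)\|\le\gamma^2$. Since $U(0)=0$, equations (8) and (10) give

$$m(U(x))\ge-1/10-2\beta>-1/5\ge m(-1).$$

Hence $U=U_0$ near $x$, and $\alpha:=m'(U(x))\in[1/5,1]$. Define

$$\Gamma_i=\frac k{\sqrt b}\sum_{I=i-b}^{i-1}w_I(z)\,\partial_{i-I}\Psi(p_{I+1},\dots,p_{I+b}).$$

Then $|\Gamma_i|\le1$. Differentiating (10) gives, for $1\le i\le n$,

$$\frac2\lambda\partial_iJ=\alpha\,\partial_iF+\gamma\,m'(x_i)\big[\Gamma_i\,k\,m(x_{i-1})+\Gamma_{i+1}\,k\,m(x_{i+1})\big].\tag{11}$$

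*Step 1: every $y_i$ is close to $0$ or $1$.* Let $d=\max_i\operatorname{dist}(y_i,\{0,1\})$. For all $i\in\mathbb Z$, we have $k|m(x_i)|\le|y_i|\le1+d$. By (9) and (11),

$$d/5\le\gamma^2+2\gamma(1+d),$$

so $d\le12\gamma$. Call $i$ *low* if $|y_i|\le12\gamma$, and *high* otherwise. All $i\le0$ are high, and all $i\ge n$ are low. Also $|p_i|\le2/k^2$ for every $i$.

*Step 2: the clock lies between a high and a low index.* Lemma C.2 and the bound on $|\Psi|$ give $|\partial_zX|\le2\sqrt b/k^2$. Since

$$\frac2\lambda\partial_zJ=\alpha\,\partial_\zeta F+\frac{\gamma k^2}{\sqrt b}\partial_zX,$$

we obtain $|\partial_\zeta F|\le5(\gamma^2+2\gamma)<1/2$.

Let $j=\lceil\zeta\rceil$. The number $\partial_\zeta F+1/2$ lies in $(0,1)$ and is a convex combination of $\chi(y_{j-1})$ and $\chi(y_j)$, each of which is $0$ or $1$. So one of $j-1,j$ is high and the other is low. It follows that $1\le j\le n$ and $0<z\le n/k\le N$. The low index, which we call $i$, lies in $[1,n]$.

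*Step 3: the low coordinate has a large derivative.* Each partial derivative of $\Psi$ equals $\sin\omega$ times the real part of a product of $b-1$ factors. At the present arguments, this product has modulus at least $\cos^b\omega\ge1/2$. Its argument has absolute value at most

$$b\cdot\frac2{k^2}\tan\omega\le\frac{4\sqrt b}{k^2}\le1,$$

because $b\le k$ and $k\ge3$. Thus every such derivative is at least $\omega/8$. All the $\Gamma$'s are nonnegative, and Lemma C.2 gives $\Gamma_j\ge1/2080$.

Apply (11) at the low index $i$. Its first term is $\alpha|y_i|\ge0$. By (8), the high neighbor contributes at least

$$\gamma\cdot\frac15\cdot\frac1{2080}\cdot\frac15\cdot\frac45\ge15\gamma^2.$$

The other neighbor contributes at least $-12\gamma^2$. Hence $(2/\lambda)\partial_iJ\ge3\gamma^2$, a contradiction. ∎

### C.4 A refresh reveals one coordinate

**Lemma C.4.** *Let $j\ge1$. Suppose that $x_i'=0$ for $i\ge j$ and $x_i=0$ for $i>j$. For every partial rule, coordinate $i$ of $V_\phi(x;x')$ vanishes whenever $j<i\le n$.*

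*Proof.* Fix such an $i$. The first prompt contributes zero because $f'(0)=\chi'(0)=0$.

For the second prompt, condition on the clock tokens and on the other responses in the group. Coordinate $i$ of $g_t^x$ can be nonzero only through an early bit of link $i$ or a late bit of link $i+1$. It then equals that bit divided by $\sqrt T$.

Flip all $2q$ bits of the link in question. This negates the score coordinate. It negates both majorities, so the reward is unchanged. Both old signals of the link are zero, so all old token probabilities are unchanged. It remains to show that $\phi_t$ is unchanged.

For link $i+1$, both current signals are also zero, so no current token probability changes. For link $i$, the current early signal is zero, so only late token probabilities can change. In this case $t$ is early, and a partial rule cannot depend on those probabilities.

The flip therefore preserves the sampling law and negates coordinate $i$ of $\phi_tg_t^x$. Its expectation is zero. ∎

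### C.5 Proof of Theorem C.1

Let $O\in\mathbb R^{l\times(n+1)}$ have orthonormal columns $o_0,\dots,o_n$, with $o_0$ for the clock. At $\mathbf x\in\mathbb R^l$, use the policy constructed above at $O^\top\mathbf x$. This preserves the assumptions, objective values and gradient norms. The vector replies become $OV_\phi(O^\top\mathbf x;O^\top\mathbf x')$.

Assign a *stage* to each point the method names. A query point or output named after exactly $j$ refreshes has stage $j$. The parameter installed by refresh $j+1$ also has stage $j$. There are at most $Q+N+1$ named points, and their stages are at most $N=n-1$.

To *truncate* a point of stage $j$, delete its components along $o_{j+1},\dots,o_n$. Consider the run in which each query is answered exactly at its truncated parameters. After $j$ refreshes, the query point has stage $j$ and every installed parameter has stage at most $j-1$. By Lemma C.4, the reply depends on $O$ only through $o_0,\dots,o_j$. By induction, every point of stage $j$ is determined by these columns and the method's random seed.

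(a) Take $l\ge n+Q+N+2$. Choose the columns in order, making $o_{j+1}$ orthogonal to the earlier columns and to every point of stage at most $j$. Truncation then deletes nothing, so all replies are exact. The output is orthogonal to $o_n$. By Lemma C.3, it is not a $(\gamma^2\lambda/2)$-solution.

(b) Choose $O$ uniformly. Given the seed and $o_0,\dots,o_j$, each later column is uniform on the unit sphere of a subspace of dimension at least $l-n$. The part deleted from a named point therefore has expected squared norm at most $nD^2/(l-n)$.

For large enough $l$, Markov's inequality and a union bound show that, with probability at least $0.9$, every deleted part has norm at most $\min\{\tau,1/(2k)\}$. Use the truncated reply whenever both deleted parts have norm at most $\tau$, and the exact reply otherwise. This rule is always $\tau$-accurate. On the event just described, its run agrees with the truncated run, and Lemma C.3 applies to the output. Averaging gives a fixed $O$ with failure probability at least $0.9$.

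Finally, $\gamma^2\lambda/2=\gamma^2c_2\kappa/(2N)$ and $b_0=\Theta(h)$. This is at least the stated $\epsilon$ when $c_1$ is small enough. ∎
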